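# Sharp Limits of Bellman Calibration under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman calibration repairs a fitted value predictor with a one-dimensional map learned from offline transitions. Existing value-error guarantees require concentrability of an auxiliary chain that depends on the predictor, and they do not cover fully iterated isotonic calibration. We determine what is achievable under a condition on the process itself: the ratio of the stationary density to the sampling density varies by a factor of at most $L$. One explicit exponent $p=p(\gamma,L)$ governs the answer. For $p>2$, value error is controlled by the power $2/p$ of calibration plus refinement error, and by no higher power. When the true value is a monotone function of the prediction, the minimax value error from $n$ transitions has order $n^{-1/3}$ for $p<3$ and $n^{-1/p}$ for $p>3$, with no logarithmic factors. Iterated isotonic calibration attains both rates without knowing $L$. At discount $\gamma=0.99$, the cube-root rate is lost by $L=1.5$, and the optimal rate at $L=4$ is about $n^{-1/24}$.

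## 1 Introduction

Predictions of long-run value are often trained once and corrected later, using logged data that do not match the states visited by the target policy. Post-hoc calibration is attractive here because it fits only a scalar map. In supervised learning, a monotone distortion can be removed at the rate $n^{-1/3}$, whatever the distribution of the inputs.

Van der Laan and Kallus (2025a), henceforth VK, extend this idea to value functions. They bound value error by a multiple of Bellman calibration error plus refinement error, and derive cube-root rates, up to a logarithm, for histogram calibration. Two questions remain. First, their multiplier is a *projected* concentrability coefficient, computed in a chain that resamples the state within a level set of the predictor at every step. Can ordinary coverage replace it? Second, they obtain no value-error bound for iterated isotonic calibration, whose partition changes between iterations. Is that procedure accurate, and can another do better?

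We answer both questions when the data are within a constant factor of stationarity. Table 1 summarizes the results.

**Table 1.** The three regimes. Here $\varepsilon$ is calibration error plus refinement error.

| Regime | Range when $\gamma=0.99$ | Worst-case value error given $\varepsilon$ | Minimax error of monotone recalibration |
|---|---|---|---|
| $p<2$ | $L\le1.32$ | $\varepsilon$ | $n^{-1/3}$ |
| $2<p<3$ | $1.33\le L\le1.49$ | $\varepsilon^{2/p}$ | $n^{-1/3}$ |
| $p>3$ | $L\ge1.5$ | $\varepsilon^{2/p}$ | $n^{-1/p}$ |

**Contributions.**

1. We prove a **sharp calibration–refinement bound** under ordinary coverage. It becomes nonlinear past an explicit threshold, even for exactly calibrated predictors.
2. We give **value-error guarantees for iterated isotonic calibration**, without Bellman completeness, projected concentrability, or fresh samples at each iteration.
3. We prove a **matching lower bound for all estimators**. Its $n^{-1/p}$ term already holds for deciding whether the predictor is exactly right or the true value is identically zero.

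### 1.1 Related work

**Post-hoc calibration.** Morimura (2026) extends VK's histogram analysis to a learned calibration axis, again assuming coverage for a coarsened chain. Van der Laan and Kallus (2026) obtain accuracy guarantees for isotonic calibration of occupancy ratios, using a KL contraction for those ratios. Mousavi and Glynn (2013) study shape-constrained estimation of value functions. The change in the $L^q$ risk of ordinary isotonic regression at $q=3$ is classical; see Zhang (2002).

**Relation to lower bounds in offline RL.** Foster et al. (2022) show that realizability and concentrability do not ensure polynomial sample complexity. The closest result is by Jia et al. (2024). They show, in finite horizon, that aggregated concentrability governs policy evaluation and can be exponentially larger than ordinary concentrability. We borrow from these works the device of hiding latent types in a large state space. They do not identify an exact rate in terms of the ordinary coverage constant and the discount, as we do here. Weighting by an invariant or occupancy distribution restores contraction (Van Roy, 2006; van der Laan and Kallus, 2025b), but requires information about the density ratio.

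**Tools.** Error propagation in $L^q$ goes back to Munos (2007). Lemma 1 is the standard Muckenhoupt bound for conditional expectations (Izumisawa and Kazamaki, 1977), evaluated with a Kantorovich-type constant. Our hard instance uses a multiplicative walk with a power-law tail (Kesten, 1973), on which the predictor behaves like a rational bubble (Blanchard and Watson, 1982).

## 2 Calibration under Stationary Coverage

### 2.1 Setup and Notation

We observe $n\ge2$ independent transitions $(S,A,R,S')$, with $S\sim\rho$ and $A\sim b_0(\cdot\mid S)$. As in VK's model, the reward noise has conditional mean zero given $(S,A)$; it need not be independent of $S'$. The target policy $\pi$ has transition operator $P$, discount $\gamma\in(0,1)$, Bellman operator $\mathcal Tv=r_\pi+\gamma Pv$, and value function $v_0$. The action ratio $w_\pi=\pi/b_0$ is known.

A fixed predictor $\hat v$ gives scores $X=\hat v(S)$ and $X'=\hat v(S')$. We identify a function $g$ of the score with the state function $g\circ\hat v$. With $\Pi=E_\rho[\,\cdot\mid X]$, the calibration and refinement errors are

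$$
\mathrm{Cal}=\|\hat v-\Pi\mathcal T\hat v\|_{2,\rho},\qquad \mathrm{Ref}=\|v_0-\Pi v_0\|_{2,\rho}.
$$

Fix $L>1$ and $W\ge1$. We use two conditions.

**C1. Boundedness.** $|R|,|\hat v|,|v_0|\le1$ and $w_\pi\le W$.

**C2. Stationary coverage.** $P$ has a stationary distribution $\mu$ whose density $\omega=d\mu/d\rho$ satisfies $\underline\omega\le\omega\le L\underline\omega$ for some constant $\underline\omega>0$.

Condition C2 implies $1/L\le\omega\le L$ and $\rho P^t\le L\rho$ for every $t$. Ordinary concentrability is therefore at most $L$ at all lags. Constants $c,C>0$ depend only on $\gamma,L,W$ and, where it appears, $q$.

### 2.2 The Critical Exponent

For $q>1$, define

$$
\kappa_q=\max_{0\le\alpha\le1}(1-\alpha+\alpha L)\bigl(1-\alpha+\alpha L^{-1/(q-1)}\bigr)^{q-1},
\qquad \lambda_q=\gamma\kappa_q^{1/q}. \tag{1}
$$

Averaging under $\rho$ can increase an $L^q(\mu)$ norm by at most $\kappa_q^{1/q}$ (Lemma 1). The constant $\kappa_q\in(1,L]$ is continuous in $q$, and nonincreasing by the power-mean inequality. Hence $\lambda_q$ decreases strictly to $\gamma$. The **critical exponent** is

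$$
p=\inf\{q>1:\lambda_q<1\}.
$$

If $p>1$, then $\lambda_p=1$. The two thresholds in Table 1 follow from

$$
\kappa_2=\frac{(L+1)^2}{4L},\qquad \kappa_3=\frac{4(L+\sqrt L+1)^3}{27L(\sqrt L+1)^2}.
$$

As $\gamma\to1$, the threshold $p=3$ occurs at $\log L\sim4\sqrt{1-\gamma}$. At $\gamma=0.99$, we have $p\approx7$ for $L=2$ and $p\approx24$ for $L=4$.

### 2.3 A Sharp Calibration–Refinement Bound

**Theorem 1 (Calibration–refinement bound).**

(a) *Assume C1–C2 and $p\ne2$. Then*

$$
\|\hat v-v_0\|_{2,\rho}\le C\,(\mathrm{Cal}+\mathrm{Ref})^{\min(1,\,2/p)}.
$$

(b) *Let $p>2$ and $\varepsilon\in(0,1]$. There are two instances satisfying C1–C2 with $\|\hat v-v_0\|_{2,\rho}\ge c\,\varepsilon^{2/p}$. One has $\mathrm{Cal}=0$ and $\mathrm{Ref}\le\varepsilon$. The other has $\mathrm{Ref}=0$ and $\mathrm{Cal}\le\varepsilon$.*

When $p<2$, the projected concentrability in VK's Theorem 1 can thus be replaced by a function of $\gamma$ and $L$. When $p>2$, no such function works. Calibration still controls value error, but only through the power $2/p$.

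## 3 Optimal Post-hoc Calibration

### 3.1 Iterated Isotonic Calibration

Let $\mathcal G$ be the class of nondecreasing maps $\mathbb R\to[-1,1]$, and let $\widehat Y_f=w_\pi(A\mid S)\{R+\gamma f(X')\}$. The following is VK's Algorithm 1 with importance-weighted targets and clipping.

> **Algorithm 1. Iterated isotonic calibration**
>
> 1. Let $g_0$ be the identity map, clipped to $[-1,1]$.
> 2. For $k=0,\dots,K-1$, compute $g_{k+1}\in\arg\min_{g\in\mathcal G}\sum_i\{\widehat Y_{g_k,i}-g(X_i)\}^2$. Extend the fit as a right-continuous step function with jumps only at observed scores.
> 3. Return $V_K=g_K\circ\hat v$.

Every iteration uses the same sample. Write $\mathrm{App}_q=\inf_{g\in\mathcal G}\|g\circ\hat v-v_0\|_{q,\rho}$.

**Theorem 2 (Value error for isotonic calibration).** *Assume C1–C2. The following hold for all $K\ge C\log n$.*

(a) *If $q>p$ and $q\neq3$, then*

$$
\bigl(\mathbb E\|V_K-v_0\|_{q,\rho}^q\bigr)^{1/q}\le C\bigl\{\mathrm{App}_q+n^{-1/\max(3,q)}\bigr\}.
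$$

(b) *If $p>3$, then*

$$
\bigl(\mathbb E\|V_K-v_0\|_{2,\rho}^2\bigr)^{1/2}\le C\bigl\{\mathrm{App}_2^{2/p}+n^{-1/p}\bigr\}.
$$

**Proof idea.** The isotonic optimality conditions control the average residual on upper level sets of the error, whichever partition is selected. Lemma 2 converts these inequalities into contraction in $L^q(\mu)$ with factor $\lambda_q$. After rounding the comparator, each level set is a union of intervals with deterministic right endpoints, which avoids logarithmic losses. At $q=p$ there is no strict contraction, so we compare errors at thresholds $t$ and $t/\gamma$ to obtain a tail bound.

### 3.2 A Matching Lower Bound

Let $\mathfrak R_n(\varepsilon)$ be the minimax value of $(\mathbb E\|\widehat V-v_0\|_{2,\rho}^2)^{1/2}$ over instances satisfying C1–C2 and $\mathrm{App}_2\le\varepsilon$. The estimator may use the full states and may know $\rho$, $\hat v$, $\gamma$ and $L$.

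**Theorem 3 (Minimax lower bound).**

(a) $\mathfrak R_n(0)\ge c\,n^{-1/\max(3,p)}$.

(b) *If $p>2$, then $\mathfrak R_n(\varepsilon)\ge c\,\varepsilon^{2/p}$ for every $n$ and $\varepsilon\in(0,1]$.*

*Both bounds hold with a single action.*

**Corollary 1 (Exact rates).** *If $p\ne3$, then $\mathfrak R_n(0)\asymp n^{-1/\max(3,p)}$. If $p>3$, then $\mathfrak R_n(\varepsilon)\asymp n^{-1/p}+\varepsilon^{2/p}$ for $\varepsilon\in[0,1]$. Algorithm 1 attains these rates.*

For $p<3$, the upper bound is Theorem 2(a) with any $q\in(\max(2,p),3)$.

**Proof idea.** The score is multiplied by a random factor $m$ at each step. A hidden type makes $\gamma Em=1$ in the data, so the predictor appears to satisfy the Bellman equation with zero mean reward. Under the stationary law, $Em^p=1$. A score that starts at $x_0$ therefore reaches order one on a set of mass only $O(x_0^p)$. That set is the only place where the data reveal whether the predicted value is ever paid.

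### 3.3 One-Step Coverage and the Hybrid Procedure

The same analysis settles a weaker coverage model.

**Proposition 1 (One-step coverage).** *Replace C2 by $\rho P\le L\rho$, and redefine $\lambda_q=\gamma L^{1/q}$ and $p$ accordingly. Then Theorems 1(a), 2 and 3(a) remain valid. In particular, the minimax rate is $n^{-1/3}$ when $L\gamma^3<1$ and $n^{-\log(1/\gamma)/\log L}$ when $L\gamma^3>1$.*

This condition holds with $L=W$ when $\rho$ is stationary under the behavior policy.

**Discussion.** To keep a fixed partition, VK recommend a hybrid that freezes the bins of the first isotonic fit. They note that this may pool poorly predicted regions. The pooling can in fact cause inconsistency under ideal coverage.

Let $S$ be uniform on $\{-1,1\}$, with $S'=-S$, $\hat v(s)=s$ and $R=\gamma(1+\gamma)S/4$. Then $\rho$ is stationary and $v_0=\gamma\hat v/4$. The first Bellman target, $\gamma\{(1+\gamma)/4-1\}S$, is decreasing in the score. The hybrid therefore has one bin and error at least $\gamma/4$ for every $n$. Algorithm 1 is consistent by Theorem 2.

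## 4 Conclusion

Under ordinary coverage, the calibration–refinement bound changes form at $p=2$, and the statistical rate changes at $p=3$. Iterated isotonic calibration is rate optimal on both sides of the second threshold.

Some endpoints remain open. At $p=2$ in Theorem 1 and $p=3$ in Corollary 1, our arguments give the exponents only up to an arbitrarily small loss. The same is true of the approximation term for isotonic calibration when $2\le p\le3$. We do not optimize constants or treat estimated action ratios.

## References

- Blanchard, O. and Watson, M. (1982). Bubbles, rational expectations and financial markets. NBER Working Paper 945.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Izumisawa, M. and Kazamaki, N. (1977). Weighted norm inequalities for martingales. *Tôhoku Math. J.* 29.
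- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- Morimura, T. (2026). Error-guided Bellman calibration for semi-offline value estimation. arXiv:2611.36021.
- Mousavi, M. and Glynn, P. (2013). Shape-constrained estimation of value functions. arXiv:1312.7035.
- Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.* 46.
- Robertson, T., Wright, F. and Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Laan, L. and Kallus, N. (2025a). Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694.
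- van der Laan, L. and Kallus, N. (2025b). Fitted $Q$-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- van der Laan, L. and Kallus, N. (2026). Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.* 31.
- Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

## Appendix A. Weighted Norm Inequalities

In Appendices A–C, $\|\cdot\|_q$ denotes the $L^q(\mu)$ norm. It is within a factor $L^{1/q}$ of the $L^q(\rho)$ norm. Jensen's inequality and stationarity give $\|Pf\|_q\le\|f\|_q$.

**Lemma 1.** *For every $\sigma$-field $\mathcal F$ and $q>1$, $\ \|E_\rho[f\mid\mathcal F]\|_q\le\kappa_q^{1/q}\|f\|_q$.*

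*Proof.* Conditional Hölder gives

$$
|E_\rho[f\mid\mathcal F]|^q\,E_\rho[\omega\mid\mathcal F]
\le E_\rho[|f|^q\omega\mid\mathcal F]\cdot E_\rho[\omega\mid\mathcal F]\,E_\rho[\omega^{-1/(q-1)}\mid\mathcal F]^{q-1}.
$$

The map $y\mapsto y^{-1/(q-1)}$ is convex. Replacing the conditional law of $\omega$ by the law on $\{\underline\omega,L\underline\omega\}$ with the same mean can therefore only increase the product of the last two factors. That product is thus at most $\kappa_q$. Integrate under $\rho$. ∎

**Lemma 2.** *Let $q>1$, and let $u\ge0$ be a state function with finitely many values. There is a nondecreasing $\psi$ with $0\le\psi(y)\le Ly^{q-1}$ such that, for every bounded $h$,*

$$
\|u\|_q^q\le E_\rho[\psi(u)u],\qquad E_\rho[\psi(u)h]\le\kappa_q^{1/q}\|u\|_q^{q-1}\|h_+\|_q .
$$

*Proof.* Let $\psi(u)$ be the $L^2(\rho)$ projection of $\omega u^{q-1}$ onto the cone of nondecreasing functions of $u$. Isotonic projection preserves order and equals the average of the response on each pooled block (Robertson et al., 1988, Chapter 1). Hence $0\le\psi(u)\le Lu^{q-1}$, and $\psi(u)=E_\rho[\omega u^{q-1}\mid\mathcal F]$ for the partition $\mathcal F$ into blocks. Elsewhere, take the smallest nonnegative nondecreasing extension of $\psi$.

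Since $u$ lies in the cone, $E_\rho[\{\omega u^{q-1}-\psi(u)\}u]\le0$. This is the first inequality. For the second,

$$
E_\rho[\psi(u)h]\le E_\rho[\psi(u)h_+]=E_\mu\bigl[u^{q-1}E_\rho(h_+\mid\mathcal F)\bigr].
$$

Apply Hölder's inequality and Lemma 1. ∎

**Lemma 3.** *Let $p>2$ and $\varepsilon>0$. For a bounded random variable $\xi$, put $F(t)=E(\xi-t)_+^p$. If $F(t)-F(t/\gamma)\le C\varepsilon^2$ for all $t\ge\varepsilon^{2/p}$, then $E\xi_+^2\le C'\varepsilon^{4/p}$.*

*Proof.* On $\{\xi>t/\gamma\}$ we have $(\xi-t)^p-(\xi-t/\gamma)^p\ge(t/\gamma-t)^p$. Thus $\Pr(\xi>s)\le C''\varepsilon^2s^{-p}$ for $s\ge s_0:=\varepsilon^{2/p}/\gamma$. Now use $E\xi_+^2\le s_0^2+\int_{s_0}^\infty2s\Pr(\xi>s)\,ds$. ∎

## Appendix B. Proof of Theorem 1(a)

Put $e=\hat v-v_0$, $T=\gamma\Pi P$ and $\varepsilon=\mathrm{Cal}+\mathrm{Ref}$. Since $\mathcal T\hat v=v_0+\gamma Pe$,

$$
e=a+Te,\qquad a=(\hat v-\Pi\mathcal T\hat v)+(\Pi v_0-v_0).
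$$

Here $|a|\le4$ and $\|a\|_2\le\sqrt L\,\varepsilon$. By Lemma 1, $T$ has norm at most $\lambda_q$ on $L^q(\mu)$. Consequently,

$$
\|e\|_q\le\|a\|_q/(1-\lambda_q)\qquad(q>p). \tag{2}
$$

This proves the claim if $p<2$ or $\varepsilon=0$.

Otherwise $2p-2>p>2$. Applying (2) with $q=2p-2$ gives $\|e\|_{2p-2}^{2p-2}\le C\varepsilon^2$. By Cauchy–Schwarz, $E_\mu[|a||e|^{p-1}]\le C\varepsilon^2$. For $t>0$, convexity and positivity of $T$ give

$$
(e-t)_+^p\le(Te-t)_+^p+p|a||e|^{p-1},\qquad (Te-t)_+\le T\{(e-t/\gamma)_+\}.
$$

Since $\lambda_p=1$, we obtain $E_\mu(e-t)_+^p\le E_\mu(e-t/\gamma)_+^p+C\varepsilon^2$. Apply Lemma 3 to $e$, and repeat the argument for $-e$. ∎

## Appendix C. Proof of Theorem 2

Let $P_0$ and $P_n$ be the true and empirical laws of a transition. For $I\subseteq\mathbb R$, write $\rho(I)=\rho(X\in I)$. Fix a comparator $g\in\mathcal G$ and set

$$
e_k=g_k-g,\qquad \Delta=\mathcal Tg-g=(\gamma P-I)(g-v_0).
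$$

Then $|e_k|\le2$, $|\Delta|\le4$, $\|\Delta\|_q\le2\|g-v_0\|_q$, and

$$
\mathcal Tg_k-g_{k+1}=\Delta+\gamma Pe_k-e_{k+1}. \tag{3}
$$

We bound $(e_K)_+$, allowing any initial $g_0\in\mathcal G$. Reversing the signs of scores, rewards and values handles the negative part. The proof uses only that each update is a least-squares minimizer in $\mathcal G$ and that the update map preserves order. Both properties survive this reflection.

### C.1 Technical lemmas

For a fixed lower half-line $J$, possibly $\mathbb R$, let $\mathcal I(J)$ consist of its intersections with upper half-lines, including $J$ and $\emptyset$. Define

$$
Z(J,\eta)=\sup_{I\in\mathcal I(J),\ f,f'\in\mathcal G}\Bigl\{(P_n-P_0)\bigl[1_I(X)\{\widehat Y_f-f'(X)\}\bigr]-\eta\rho(I)\Bigr\}\ \ge0 .
$$

**Lemma 4.** *For $0<\eta\le1$, $\ \mathbb EZ(J,\eta)\le C/(n\eta)$.*

*Proof.* Every member of $\mathcal G$ is a mixture of nondecreasing $\{-1,1\}$-valued functions. The expression is affine in $(f,f')$, so we may restrict the supremum to such functions. The resulting class consists of a bounded number of fixed functions multiplied by indicators of rectangles and summed. It has polynomial uniform covering numbers.

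Let $M_s$ be the supremum of the absolute empirical-process term over $\rho(I)\le s$. Because $\mathcal I(J)$ is nested, this subclass has envelope $F=(2W+1)1_{I_s}$ with $\rho(I_s)\le s$. Conditioning on $I_s$ shows that its covering numbers relative to $F$ obey the same polynomial bound.

For a class with envelope $F$ and bounded uniform entropy integral, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the fourth moment of the supremum by $Cn^{-2}\mathbb E(P_nF^2)^2$. Therefore

$$
\mathbb EM_s^4\le C(s/n)^2\qquad(s\ge1/n).
$$

With $s_j=2^j/(n\eta^2)$,

$$
Z(J,\eta)\le M_{s_0}+\sum_{j\ge1}(M_{s_j}-\eta s_{j-1})_+ .
$$

Using $(y-z)_+\le y^4/z^3$, the term with index $j\ge0$ has expectation at most $C2^{-j}/(n\eta)$. ∎

For a power of two $\eta\le1$, let $g^\eta=\eta\lceil g/\eta\rceil$ and $J_i=\{g\le i\eta\}$. Set $Z(\eta)=\sum_{|i|\le1/\eta}Z(J_i,\eta)$. Lemma 4 gives

$$
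\mathbb EZ(\eta)\le C/(n\eta^2). \tag{4}
$$

**Lemma 5.** *For all $k$ and $t\ge0$, the set $U=\{g_{k+1}-g^\eta>t\}$ satisfies*

$$
E_\rho\bigl[1_U\{e_{k+1}-\gamma Pe_k-\Delta-\eta\}\bigr]\le Z(\eta).
$$

*Proof.* On each cell $J_i\setminus J_{i-1}$, the function $g^\eta$ is constant, so $U$ meets the cell in an upper part. Each maximal interval $I$ of $U$ therefore belongs to some $\mathcal I(J_i)$, with different $i$ for different intervals.

Let $x$ lie to the left of $I$ and let $x'\in I$. By maximality there is $x''\notin U$ with $x\le x''<x'$. Hence

$$
g_{k+1}(x)\le g_{k+1}(x'')\le g^\eta(x'')+t\le g^\eta(x')+t<g_{k+1}(x').
$$

Also $g_{k+1}>-1$ on $I$. Subtracting a sufficiently small multiple of $1_I$ thus leaves the fitted values feasible. Optimality gives $P_n[1_I(\widehat Y_{g_k}-g_{k+1})]\ge0$, and so

$$
E_\rho[1_I(\mathcal Tg_k-g_{k+1})]\ge-\eta\rho(I)-Z(J_i,\eta).
$$

Sum over the intervals and use (3). ∎

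### C.2 The error recursion

**Lemma 6.** *Let $q>1$, $\delta\ge0$ with $q\ne3+2\delta$, and $\theta\in(0,1]$. Put $F_k(t)=\mathbb EE_\mu(e_k-t)_+^q$. For $0<t<2$,*

$$
F_{k+1}(t)\le\lambda_q^qF_k(t/\gamma)
+C\,\mathbb EE_\mu\bigl[(e_{k+1})_+^{q-1}|\Delta|+\theta(e_{k+1})_+^{q+\delta}\bigr]
+\frac{C\max\{1,t^{q-3-2\delta}\}}{\theta^2n}.
$$

*The constant may depend on $\delta$, but not on $\theta$, $t$ or $k$.*

*Proof.* Write $e=e_{k+1}$. For $0<s\le2$, let $\eta(s)$ be the largest power of two not exceeding $\theta(s/2)^{1+\delta}$. Extend it constantly beyond $2$, and set $\eta(0)=0$.

Define $t_0=t$ and $t_{i+1}=t_i+\eta(t_i)$. For $i\ge1$, let

$$
U_i=\{g_{k+1}-g^{\eta(t_i)}>t_i\}.
$$

These sets decrease because the dyadic grids are nested, and they are empty once $t_i\ge2$. Let $u=t_i-t$ on $U_i\setminus U_{i+1}$ and $u=0$ off $U_1$. We have $e>t_i$ on $U_i$, and $e\le t_{i+1}+\eta(t_{i+1})$ off $U_{i+1}$. It follows that

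$$
u\le(e-t)_+\le u+2\eta(e_+). \tag{5}
$$

Take $\psi$ from Lemma 2 and write $\psi(u)=\sum_ic_i1_{U_i}$. Here $c_i\ge0$ and $\sum_{i\le j}c_i\le Lt_j^{q-1}$. Multiply the inequality of Lemma 5 for $U_i$ by $c_i$ and sum. Since $\eta(t_i)\le\eta(e_+)$ on $U_i$,

$$
\|u\|_q^q\le E_\rho[\psi(u)(\gamma Pe_k-t)]+L^2E_\mu\bigl[e_+^{q-1}\{|\Delta|+\eta(e_+)\}\bigr]+\sum_ic_iZ(\eta(t_i)).
$$

By Lemma 2 and Young's inequality, the first term on the right is at most

$$
\lambda_q\|u\|_q^{q-1}\|(e_k-t/\gamma)_+\|_q\le\frac{q-1}{q}\|u\|_q^q+\frac{\lambda_q^q}{q}\|(e_k-t/\gamma)_+\|_q^q .
$$

For the last term, group the indices with $t_i<2$ by their mesh. If $\eta(t_i)=\eta$, then $t_i<\tau_\eta:=2(2\eta/\theta)^{1/(1+\delta)}$. That group therefore has total weight at most $L\tau_\eta^{q-1}$. The relevant $\tau_\eta$ lie in a deterministic geometric sequence in $(t,4]$. By (4), the last term has expectation at most

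$$
\frac{C}{\theta^2n}\sum_\eta\tau_\eta^{q-3-2\delta}\le\frac{C\max\{1,t^{q-3-2\delta}\}}{\theta^2n}.
$$

Finally, (5) gives $(e-t)_+^q\le u^q+2q\,e_+^{q-1}\eta(e_+)$, and $\eta(e_+)\le\theta e_+^{1+\delta}$. Combining these bounds proves the lemma. ∎

### C.3 Proof of Theorem 2(a)

Take $\delta=0$ and $t=n^{-1/3}$. For every $\zeta>0$,

$$
y_+^q\le(1+\zeta)(y-t)_+^q+C_\zeta t^q,\qquad y_+^{q-1}|\Delta|\le\zeta y_+^q+C_\zeta|\Delta|^q .
$$

Since $\lambda_q<1$, we can choose $\zeta$ and $\theta$ small enough that Lemma 6 yields

$$
F_{k+1}(0)\le\lambda F_k(0)+C\bigl\{\|\Delta\|_q^q+n^{-\min(1,q/3)}\bigr\}
$$

for some $\lambda<1$. As $F_0(0)\le2^q$, for $k\ge C\log n$ we get

$$
\mathbb E\|(e_k)_+\|_q^q\le C\bigl\{\|g-v_0\|_q^q+n^{-\min(1,q/3)}\bigr\}. \tag{6}
$$

Add the negative part, apply the triangle inequality, and take the infimum over $g$. ∎

### C.4 Proof of Theorem 2(b)

The update preserves order, because $w_\pi\ge0$ and both isotonic regression and step interpolation preserve order. The iterates started from $g_0\equiv1$ thus decrease in $k$ and dominate those of Algorithm 1. It suffices to bound $(e_K)_+$ for this decreasing sequence.

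Put $\varepsilon^2=\|g-v_0\|_2^2+1/n$. Apply Lemma 6 with $q=p$, $\delta=(p-3)/4$ and $\theta=1$. Use (6) with exponents $2p-2$ and $p+\delta$, both of which exceed $p>3$. Together with Cauchy–Schwarz, this bounds the middle term of Lemma 6 by $C\varepsilon^2$ for $k\ge K_0=\lceil C\log n\rceil$. Since $\lambda_p=1$,

$$
F_{k+1}(t)\le F_k(t/\gamma)+C\varepsilon^2\qquad(k\ge K_0,\ t>0). \tag{7}
$$

Fix $t\ge1/n$, and let $K_1=K_0+\lceil\log(2n)/\log(1/\gamma)\rceil$. Iterating (7) until the threshold is at least $2$ gives $F_{K_1}(t)\le C\varepsilon^2\log n$.

Set $G_k=F_k(t)-F_k(t/\gamma)$. The map $y\mapsto(y-t)_+^p-(y-t/\gamma)_+^p$ is nondecreasing, so $G_k$ is nonincreasing in $k$. By (7), $G_k\le F_k(t)-F_{k+1}(t)+C\varepsilon^2$. Summing over $K_1\le k<K$ gives

$$
G_K\le\frac{F_{K_1}(t)}{K-K_1}+C\varepsilon^2\le C'\varepsilon^2
$$

whenever $K\ge K_1+\log n$. Since $\varepsilon^{2/p}\ge1/n$, Lemma 3 applies under the joint law of the sample and an independent $S\sim\mu$. It gives $\mathbb E\|(e_K)_+\|_2^2\le C\varepsilon^{4/p}$. Conclude as in C.3. ∎

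## Appendix D. Proofs of Theorems 1(b) and 3

### D.1 The hard instances

Assume $p>1$. Let $\alpha_1\in(0,1)$ attain the maximum in (1) at $q=p$, and put $\alpha_0=1-\alpha_1$. For $h\in\{0,1\}$, define

$$
\omega_h=\frac{L^h}{\alpha_0+\alpha_1L},\qquad \beta_h=\alpha_h\omega_h,\qquad
m_h=\frac{\omega_h^{-1/(p-1)}}{\gamma\sum_j\alpha_j\omega_j^{-1/(p-1)}} .
$$

We have $\bigl(\sum_j\alpha_j\omega_j^{-1/(p-1)}\bigr)^{p-1}=\kappa_p=\gamma^{-p}$. Hence

$$
\gamma\sum_h\alpha_hm_h=1,\qquad \sum_h\beta_hm_h^p=1. \tag{8}
$$

In particular, $m_0>1/\gamma>1>m_1$, and $\sum_h\beta_hm_h^{p+1}>1$ by strict Jensen. Fix a small constant $\zeta>0$ with $\zeta m_0\le\beta_1-\alpha_1$, and a parameter $x_0\in(0,m_1)$.

**States.** There is one action. A state is a pair $(x,z)\in[x_0,m_0]\times[0,1)$, and $\hat v(x,z)=\zeta x$. The label $z$ has a type $H(z)\in\{0,1\}$, where $\{H=1\}$ has Lebesgue measure $\alpha_1$. The next label is drawn independently with density $\omega_{H(z')}$, so its type has law $\beta$.

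**Transitions and rewards.** Fix a sign $\sigma\in\{-1,1\}$. There are three zones.

*Low zone, $x<x_0/m_1$.* Set $x'=x/\gamma$ and $R=0$.

*Middle zone, $x_0/m_1\le x<1$.* Put

$$
d=\gamma(m_0-m_1),\qquad \phi=\frac{\zeta xd\,\alpha_0\alpha_1}{2+\zeta xd}\le\frac{\alpha_0\alpha_1}{2}.
$$

Define a joint law of $(H,D,Y)$ as follows. Draw $D\sim\alpha$ and an independent fair sign $Y$. Set $H=D$, with two exceptions:

- a subevent of $\{D=0,\,Y=\sigma\}$ of probability $\phi$ receives $H=1$;
- a subevent of $\{D=1,\,Y=-\sigma\}$ of probability $\phi$ receives $H=0$.

Then $H\sim\alpha$. At state $(x,z)$, draw $(D,Y)$ from its conditional law given $H=H(z)$, and set

$$
x'=m_Dx,\qquad R=\tfrac12\{Y+\zeta(x-\gamma x')\}.
$$

*Top zone, $x\ge1$.* Set $x'=x_0$. The reward is specified through

$$
\xi(x,h)=\zeta(x-\gamma x_0)\,\frac{\beta_1-h}{\beta_1-\alpha_1},
$$

which has mean $\zeta(x-\gamma x_0)$ for $h\sim\alpha$ and mean zero for $h\sim\beta$. We use three instances.

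| Instance | $\sigma$ | Reward in the top zone | Value function |
|---|---|---|---|
| $\mathcal P_+$ | $+1$ | $\xi(x,H^*)$, with a fresh $H^*\sim\alpha$ | $\hat v$ |
| $\mathcal P_-$ | $-1$ | $0$ | $0$ |
| $\mathcal P_\circ$ | $-1$ | $\xi(x,H(z))$ | $\xi(x,H(z))1\{x\ge1\}$ |

**Sampling distribution.** The law of $D$ given $H$ does not depend on $\sigma$, so the three instances share their transitions. Consider the chain on $x$ with independent types drawn from $\beta$. From any level, it reaches the top zone, and then $x_0$, within a bounded number of steps with probability bounded below. It therefore has a stationary law $\nu$. Take $\rho(dx,dz)=\nu(dx)\,dz$, which does not depend on the function $H$.

**Lemma 7.** *For sufficiently small $\zeta$, depending only on $\gamma$ and $L$:*

1. *The value functions are as listed, and C1–C2 hold.*
2. *$\rho(x\ge1)\le Cx_0^p$.*
3. *Under $\rho$, the law of $(x,R,x')$ does not depend on the function $H$. It is the same in $\mathcal P_+$ and $\mathcal P_\circ$, and differs in $\mathcal P_-$ only on $\{x\ge1\}$.*

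*Proof.* (1) In the middle zone, the joint law of $(H,D,Y)$ and (8) give

$$
E[Y1\{H=1\}]=2\sigma\phi,\qquad E[(1-\gamma m_D)1\{H=1\}]=(\alpha_0\alpha_1-\phi)d .
$$

The definition of $\phi$ says that $2\phi=\zeta xd(\alpha_0\alpha_1-\phi)$. Thus $Y-\sigma\zeta(x-\gamma x')$ has mean zero on $\{H=1\}$. Its overall mean is zero by (8), so it also has mean zero on $\{H=0\}$. Therefore

$$
E[R\mid x,z]=\tfrac{1+\sigma}{2}\,\zeta\{x-\gamma E[x'\mid x,z]\}.
$$

In $\mathcal P_+$ and $\mathcal P_-$, this identity also holds in the other two zones, which verifies their Bellman equations. Instance $\mathcal P_\circ$ adds the reward $\xi1\{x\ge1\}$ to $\mathcal P_-$. The operator $P$ maps this function to zero, since the next type has law $\beta$ independently of $x'$. This gives the third value function.

The choice of $\zeta$ ensures C1. The measure $\mu(dx,dz)=\nu(dx)\,\omega_{H(z)}dz$ is stationary, and its density $\omega_{H(z)}$ satisfies C2.

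(2) Let $\Phi(x)=x^p\{1-x/(2m_0)\}$, so that $x^p/2\le\Phi(x)\le x^p$ on $[0,m_0]$. In the middle zone, with type drawn from $\beta$, we have $\Pr(D=h)=\beta_h+O(\zeta x)$. By (8),

$$
E\Phi(x')-\Phi(x)\le-\frac{x^{p+1}}{2m_0}\Bigl(\sum_h\beta_hm_h^{p+1}-1\Bigr)+C\zeta x^{p+1}\le0
$$

for small $\zeta$. The drift is at most $\{x_0/(\gamma m_1)\}^p$ in the low zone and at most $x_0^p-1/2$ in the top zone. Its mean under $\nu$ is zero, which proves the bound.

(3) Under $\rho$, the type has law $\alpha$ independently of $x$. In the middle zone, $D$ and $Y$ are then independent, with laws that do not involve $\sigma$. In the top zone, $x'$ is deterministic, and the rewards of $\mathcal P_+$ and $\mathcal P_\circ$ have the same law. ∎

### D.2 Proof of Theorem 1(b)

Calibration error depends only on the law of $(x,R,x')$. It vanishes in $\mathcal P_+$, where $\hat v=v_0$. By Lemma 7:

- $\mathcal P_\circ$ has $\mathrm{Cal}=0$ and $\mathrm{Ref}\le\|v_0\|_{2,\rho}\le Cx_0^{p/2}$;
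- $\mathcal P_-$ has $\mathrm{Ref}=0$ and $\mathrm{Cal}\le Cx_0^{p/2}$.

In both instances, $\hat v-v_0\ge\zeta x_0$ on $\{x<1\}$. This set has probability at least $1/2$ for small $x_0$. Take $x_0=c\,\varepsilon^{2/p}$ with $c$ small. ∎

### D.3 Proof of Theorem 3

**Hiding the types.** Divide $[0,1)$ into $N$ equal cells and view each as a circle. Independently in each cell, let $\{H=1\}$ be a uniformly rotated arc of relative length $\alpha_1$. The types of fixed labels in distinct cells are then independent with law $\alpha$.

Average the likelihood of the $n$ transitions over this choice of $H$. Suppose the $2n$ labels lie in distinct cells. Each next-label factor $\omega_{H(z_i')}$ averages to one, and each factor for $(R_i,x_i')$ averages over an independent type. On this event, the mixture therefore equals the product law with independent uniform labels and with $(x,R,x')$ distributed as in Lemma 7(3).

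Every cell has probability $1/N$ for both current and next labels. The mixture is thus within total variation $2n^2/N$ of that product law. Take $N=16n^2$. By Lemma 7, the mixtures satisfy

$$
\mathrm{TV}(\mathcal P_+,\mathcal P_\circ)\le\tfrac14,\qquad \mathrm{TV}(\mathcal P_+,\mathcal P_-)\le\tfrac14+Cnx_0^p .
$$

**Reduction to testing.** On $\{x<1\}$, the value is $\hat v$ in $\mathcal P_+$ and zero in the other two instances. For small $x_0$, these restrictions are at $L^2(\rho)$ distance at least $\zeta x_0/\sqrt2$. Any estimator defines a test by choosing the nearer restriction. If the total variation distance is at most $1/2$, this test errs with probability at least $1/4$ under one of the mixtures. The estimator then has risk at least $cx_0$ for some instance and some fixed $H$.

Instances $\mathcal P_+$ and $\mathcal P_-$ have $\mathrm{App}_2=0$. Taking $x_0=cn^{-1/p}$ gives $\mathfrak R_n(0)\ge c'n^{-1/p}$. Instance $\mathcal P_\circ$ has $\mathrm{App}_2\le Cx_0^{p/2}$. Taking $x_0=c\,\varepsilon^{2/p}$ proves part (b).

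**The cube-root term.** This part holds for every $p\ge1$. Let $S$ and $S'$ be independent and uniform on $[-1,1]$, with $\hat v(s)=s$. Let $R\in\{-1,1\}$ have conditional mean $f(S)$, where $f$ is nondecreasing and $|f|\le(1-\gamma)/2$. Then $v_0$ is monotone, C1–C2 hold, and $f=v_0-\gamma E_\rho v_0$. An estimator of $v_0$ thus gives an estimator of $f$ with at most twice the error.

The minimax error for $f$ is at least $cn^{-1/3}$ by the classical argument. Add signed bumps of width $1/B$ and height $c/B$ to the function $(1-\gamma)s/4$, with $B\asymp n^{1/3}$. Neighboring hypotheses have sample KL divergence $O(c^2n/B^3)$, and Assouad's lemma applies (Tsybakov, 2009, Theorem 2.12). ∎

## Appendix E. Proof of Proposition 1

In Appendices A–C, take $\mu=\rho$ and $\omega=1$. Lemmas 1 and 2 then hold with $\kappa_q$ replaced by one. Jensen's inequality gives $\|Pf\|_q\le L^{1/q}\|f\|_q$. The proofs use stationarity only to obtain the factor $\lambda_q$ and the bound $\|\Delta\|_q\le C\|g-v_0\|_q$. They therefore apply with $\lambda_q=\gamma L^{1/q}$.

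The cube-root instance in D.3 satisfies $\rho P=\rho$. For the other lower bound, suppose $p>3$. Take a deterministic cycle $0\to1\to\dots\to J\to0$, with $\rho(j)\propto L^{-j}$ and $\hat v(j)=\gamma^{J-j}$. Then $\rho P\le L\rho$.

Give zero reward at every state except $J$, where the reward is either $1-\gamma^{J+1}$ or zero. The value function is respectively $\hat v$ or zero. Choose the smallest $J$ with $L^{-J}\le1/(2n)$. With probability at least $1/2$, no transition starts at $J$, and the two samples coincide. The two value functions differ everywhere by at least $\gamma^J\ge cn^{-1/p}$, so the testing argument of D.3 completes the proof. ∎
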